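\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\phat}{\hat{\mathbf{p}}}
\newcommand{\ptrue}{\mathbf{p}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}

\title{How Far Can a Learned Metric Take KCal?\\
The Exact Oracle Exponent of Multi-Class Kernel Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
KCal turns the features of a neural network into class probabilities by learning a projection and then averaging $n$ held-out labels with a Gaussian kernel. Its guarantees treat the projection as given. We ask how small the excess Brier score can be when the projection is the best possible one. For $K$ classes, classical smoothing theory suggests $n^{-4/(K+3)}$. We show that this is the right exponent for $K\le5$ and the wrong one for every $K\ge6$, where the rate is $n^{-(K+1)^2/(3K^2-K+2)}$. The lower bound holds for every measurable projection into every fixed dimension. It is attained up to a factor $n^\varepsilon$, in a dimension that does not grow with $n$, whenever the true probability vector has a density bounded above and below. In particular, the optimal exponent exceeds $1/3$ however many classes there are. Using separate projections for test and calibration points removes the barrier and gives the rate $1/n$ up to logarithms.
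\end{abstract}

\section{Introduction}

A $K$-class predictor is \emph{fully calibrated} if, given its whole output vector, the label is distributed according to that vector \citep{vaic}. \citet{kcal} proposed KCal to obtain this property. Let $X$ be the penultimate-layer features of a trained network and $Y\in[K]$ the label. KCal learns a projection $\Pi$ into $\R^d$ on the training data. Given an independent i.i.d.\ calibration set $\mathcal S=\{(X_i,Y_i)\}_{i=1}^n$, it predicts
\begin{equation}\label{eq:kcal}
\phat(x)=\frac{\sum_{i}\phi(\Pi(x)-\Pi(X_i))\,e_{Y_i}}{\sum_{i}\phi(\Pi(x)-\Pi(X_i))},
\qquad \phi(z)=e^{-|z|^2/2},
\end{equation}
where $e_k$ is the $k$th unit vector and the bandwidth is absorbed into $\Pi$.

The guarantees of \citet{kcal} compare $\phat$ with the law of $Y$ given $\Pi(X)$. They do not measure what training $\Pi$ achieves, since even a constant projection is asymptotically calibrated. To measure that, one must also charge for lost information. Write $\ptrue(x)=\E[e_Y\mid X=x]$.

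\begin{definition}[Excess Brier Score]
For an independent test point $X$, let $R_n(\Pi)=\E|\phat(X)-\ptrue(X)|^2$.
\end{definition}

This is the squared full calibration error $\E|\phat(X)-\E[e_Y\mid\phat(X),\mathcal S]|^2$ plus a nonnegative grouping loss \citep{kull}.

\begin{definition}[Oracle Risk]
Let $R^*_{n,d}$ be the infimum of $R_n(\Pi)$ over all measurable maps $\Pi$ into $\R^d$. The map may depend on $n$ and on the distribution of $(X,Y)$, but not on $\mathcal S$.
\end{definition}

Thus $R^*_{n,d}$ is the limit of what training data and model capacity can do for \eqref{eq:kcal}. An oracle knows $\ptrue$, but it can communicate that knowledge only by placing points, and each point has one position that serves it both as a query and as a neighbor. The obvious choice is a multiple of $\ptrue(X)$. This leaves a smoothing problem in dimension $K-1$, with the textbook rate $n^{-4/(K+3)}$. We show that the true exponent is
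\begin{equation}\label{eq:alpha}
\alpha_K=\begin{cases}\dfrac{4}{K+3},&2\le K\le5,\\[2ex]
\dfrac{(K+1)^2}{3K^2-K+2},&K\ge5.\end{cases}
\end{equation}

\noindent\textbf{Summary of Contributions}:
\begin{itemize}
\item We prove $R^*_{n,d}\ge cn^{-\alpha_K}$ for every fixed $d$. This holds for each individual distribution under which $\ptrue(X)$ has a bounded density.
\item When the density is also bounded below, we construct projections of fixed dimension with risk $O(n^{-\alpha_K+\varepsilon})$. No smoothness is assumed. For $K\ge6$ this beats the classical rate by a power of $n$, and $\alpha_K>1/3$ for all $K$.
\item We identify the source of the barrier. The rate becomes nearly parametric if queries and neighbors have separate projections, or if the dimension is unrestricted.
\end{itemize}

\section{Related Work}

\noindent\textbf{Learned metrics:} Training a metric through a kernel prediction goes back at least to \citet{nca} and \citet{mlkr}. \citet{conn} showed that a cross-validated bandwidth matrix attains $n^{-2/(m+2)}$, up to logarithms, in Lipschitz models with $m$ indices. \citet{noh} choose local metrics to reduce the leading bias, guided by a Gaussian model. These are the closest statistical results we know. They concern particular families of metrics, and we know of no earlier lower bound that covers all embeddings.

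\smallskip\noindent\textbf{Moving the data:} The bias of a kernel smoother can be reduced by moving design or evaluation points \citep{muller,mammen}, or by also adjusting the responses \citep{choi}. Our construction with separate projections is in this spirit. Our main construction must use a single map and leave the labels alone.

\smallskip\noindent\textbf{Mechanics and geometry:} We treat a symmetric kernel as a network of springs. \citet{serre} proved that a compactly supported, positive semidefinite tensor field $S$ on $\R^r$ satisfies $\int(\det S)^{1/(r-1)}\le C\|\operatorname{Div}S\|_{1}^{r/(r-1)}$. Lemma~\ref{lem:tension} is a nonlocal relative of this inequality, and we take from Serre the idea of testing against an optimal transport map. Lemma~\ref{lem:crowd} adapts the cone argument of \citet{stone}. The upper bound uses the language of loads and stresses from rigidity theory \citep{roth}.

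\section{The Oracle Rate of KCal}

Section~\ref{sec:setting} fixes notation and Section~\ref{sec:theory} states the results, whose proofs are in the Appendix. Section~\ref{sec:idea} describes the construction informally, and Section~\ref{sec:compare} compares rates.

\subsection{Kernel Classification as a Spring Network}\label{sec:setting}

Let $r=K-1\ge1$, $U=\ptrue(X)$ and $Z=\Pi(X)$. Primes denote independent copies. We use two assumptions, with densities taken on the $r$-dimensional probability simplex $\Delta$.
\begin{itemize}
\item[(A1)] $U$ has a density bounded above by $M$.
\item[(A2)] In addition, this density is at least $1/M$ on $\Delta$.
\end{itemize}
The kernel mass, the population bias and the total force are
\[
D=\E[\phi(Z-Z')\mid X],\qquad
\beta=\frac{\E[\phi(Z-Z')(U'-U)\mid X]}{D},\qquad
F=\E[D|\beta|].
\]
If $U$ and $U'$ are joined by a spring of stiffness $\phi(Z-Z')$, then $D\beta$ is the net force on $U$. An unbiased prediction corresponds to a point in equilibrium.

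Partition $\R^d$ into unit lattice cubes $v$, and put $m_v=\mathbb P\{Z\in v\}$ and $S_p=\sum_vm_v^p$. Finally, let
\[
\gamma=\max\Big\{4,\frac{(r+2)^2}{2r+1}\Big\},\qquad\text{so that}\qquad\alpha_K=\frac{\gamma}{\gamma+r}.
\]

\subsection{Theoretical Analysis: A Transition at Five Classes}\label{sec:theory}

A small risk requires many points to share a cube, because otherwise the label noise is not averaged out.

\begin{lemma}\label{lem:crowd}
Assume (A1). There is $c=c(K,M,d)>0$ such that, if $R=R_n(\Pi)\le c$, then $S_p\ge\frac12(c/(nR))^{p-1}$ for all $p\ge1$.
\end{lemma}

Points that share a cube attract each other. The resulting tension can be passed to other points, but it cannot be removed.

\begin{lemma}\label{lem:tension}
Assume (A1). There is $c=c(K,M,d)>0$ such that, for every $\Pi$ and every probability vector $(q_v)$ on the cubes of positive mass,
\[
F\ge c\sum_vm_v^{2+1/r}q_v^{1/r}.
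\]
\end{lemma}

For upper bounds we use a standard estimate.

\begin{lemma}\label{lem:bv}
$\E[\,|\phat(X)-U|^2\mid X]\le2|\beta|^2+16/(nD)$. The same holds with any weight function $\psi(x,x')\in[0,1]$ in place of $\phi(\Pi(x)-\Pi(x'))$, with an arbitrary prediction in $\Delta$ when all sample weights vanish.
\end{lemma}

We can now state the main results.

\begin{theorem}\label{thm:lower}
Assume (A1). For every $d$ there is $c=c(K,M,d)>0$ such that
\[
R^*_{n,d}\ge c\,n^{-\alpha_K}\qquad\text{for all }n\ge1.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Assume (A2). For every $\varepsilon>0$ there are $d$ and $C$, depending only on $K,M,\varepsilon$, such that
\[
R^*_{n,d}\le C\,n^{-\alpha_K+\varepsilon}\qquad\text{for all }n\ge1.
\]
\end{theorem}

By conditioning, Theorem~\ref{thm:lower} applies to any projection trained on independent data. By Pinsker's inequality it also bounds the excess log-loss from below. Theorem~\ref{thm:upper} also bounds the squared full calibration error from above.

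The lower bound needs both the shared projection and the bound on its dimension.

\begin{proposition}\label{prop:free}
Assume (A2) and $n\ge2$. There is $C=C(K,M)$ such that:
\begin{itemize}
\item[(a)] if $\Pi(x)$ in \eqref{eq:kcal} may be replaced by a separate query map $\widetilde\Pi(x)$, then risk $C(\log n)^{K-1}/n$ is attainable with $d=K$;
\item[(b)] with a single projection, $\inf_dR^*_{n,d}\le C(\log n)^K/n$.
\end{itemize}
\end{proposition}

\subsection{Construction Techniques}\label{sec:idea}

This subsection is an informal guide to Appendix~\ref{app:upper}.

\smallskip\noindent\textbf{The tension budget}: Averaging over cells of side $h$ in $\Delta$ costs variance $1/(nh^r)$. Keeping one cell from contracting takes force $h^{2r+1}$. One chain of springs can serve a whole row of cells, and there are $h^{1-r}$ rows. So a total force $h^{r+2}$ must be absorbed as bias somewhere.

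\smallskip\noindent\textbf{Spreading or concentrating}: If all points share this force, the squared bias is $h^4$. Alternatively, we can sacrifice a few \emph{anchor} cells of side $s$. They absorb force $s^{2r+1}$ and contribute $s^{r+2}$ to the risk. Setting $s^{2r+1}=h^{r+2}$ gives the cost $h^{(r+2)^2/(2r+1)}$, which is smaller than $h^4$ exactly when $r>4$.

\smallskip\noindent\textbf{Reaching the anchors}: In fixed dimension, an anchor can be close to only a few mutually distant cells. We therefore pass the force through a cascade of progressively coarser lattices. Every point of every lattice but the last must be in equilibrium, with all Gaussian tail interactions included. We achieve this by a contraction argument.

\subsection{Comparisons with Existing Guarantees}\label{sec:compare}

Theorem~3.3 of \citet{kcal} gives pointwise squared error of order nearly $n^{-4/(d+4)}$. Under (A1), $\ptrue(X)$ can be a locally Lipschitz function of $\Pi(X)$ only if $d\ge K-1$. For projections that lose no information, that analysis therefore stops at the exponent $4/(K+3)$. Table~\ref{tab} compares this with the optimum.

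\begin{table}[ht]
\centering
\caption{Exponent of $1/n$ in the excess Brier score (higher is better).}\label{tab}
\smallskip
\begin{tabular}{lccccccc}
\toprule
$K$&2&3&5&6&10&100&1000\\
\midrule
Classical, $4/(K+3)$&0.800&0.667&0.500&0.444&0.308&0.039&0.004\\
Optimal, $\alpha_K$&0.800&0.667&0.500&0.471&0.414&0.341&0.334\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We determined the best exponent that a projection of fixed dimension can give KCal. With at most five classes, nothing beats spreading the smoothing bias over all points. With six or more it is better to concentrate the bias on a small set, and the exponent then stays above $1/3$.

These results concern what the architecture can represent. Our projections use the true distribution, their dimension and constants grow with $K$ and $1/\varepsilon$, and we do not claim that gradient descent finds them. The lower bound covers every bandwidth chosen independently of $\mathcal S$, including the best such choice, but not one tuned on $\mathcal S$. We leave open whether the factor $n^\varepsilon$ can be removed.

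\newpage
\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

\noindent\textbf{Overview of Appendices:} Appendix~\ref{app:lower} proves the three lemmas and Theorem~\ref{thm:lower}. Appendix~\ref{app:upper} proves Theorem~\ref{thm:upper}, and Appendix~\ref{app:free} proves Proposition~\ref{prop:free}. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm of a vector or function.

\section{Proofs of the Lemmas and the Lower Bound}\label{app:lower}

In this appendix, positive constants $c,C$ depend only on $K,M,d$.

\subsection{Proof of Lemma~\ref{lem:crowd}}

Give the test point the index $0$. For $0\le i\le n$, let $s_i=\min_{j\ne i}|Z_i-Z_j|$, and let $n_i$ count the points in the cube of $Z_i$, including $Z_i$. For $j\ne i$ put
$w_{ij}=\exp(-(|Z_i-Z_j|^2-s_i^2)/2)\le1$. We claim that
\begin{equation}\label{eq:stone}
\sum_{i\ne j}w_{ij}/n_i\le C\qquad\text{for every }j.
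\end{equation}
If $s_i\le\sqrt d$, then $w_{ij}\le e^{d/2}\phi(Z_i-Z_j)$. The numbers $1/n_i$ sum to at most one in each cube, so these indices contribute at most $C$.

The remaining points are $1$-separated and lie at distances $d_i=|Z_i-Z_j|>1$. Cover $\R^d$ by $C$ cones with apex $Z_j$, in each of which any two directions have cosine at least $3/4$. In one cone, let $i'$ be the remaining point nearest to $Z_j$. Every other remaining point $i$ in that cone satisfies
\[
s_i^2\le d_i^2+d_{i'}^2-\tfrac32d_id_{i'}\le d_i^2-d_i/2,
\]
so $w_{ij}\le e^{-d_i/4}$. These numbers have bounded sum over a $1$-separated set, which proves \eqref{eq:stone}.

By exchangeability, \eqref{eq:stone} gives
\begin{equation}\label{eq:exch}
\E\Big[\frac1{n_0}\sum_{j\ge1}w_{0j}\,g(U_j)\Big]\le C\,\E g(U)\qquad\text{for all }g\ge0.
\end{equation}
The set $\mathcal N=\{j\ge1:w_{0j}\ge e^{-d/2}\}$ contains a nearest neighbor of $Z_0$ and all other points in its cube. Hence $|\mathcal N|\ge n_0/2$. By (A1), $\mathbb P\{1-|U|^2<t\}\to0$ as $t\to0$, at a rate depending only on $K,M$. Let $m(Z)$ be the mass of the cube containing $Z$, so that $\E[n_0\mid Z_0]=1+nm(Z_0)$.

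Apply \eqref{eq:exch} with $g=1$ and with $g(u)=\mathbf 1\{1-|u|^2<t\}$, for a small constant $t$. By Markov's inequality, the following hold together with probability at least $3/4$:
\[
\sum_jw_{0j}\le Cn_0,\qquad
\#\{j\in\mathcal N:1-|U_j|^2\ge t\}\ge n_0/4,\qquad
n_0\le C(1+nm(Z_0)).
\]
Given all the features, the variance of $\phat(X_0)$ is
\[
W=\frac{\sum_jw_{0j}^2(1-|U_j|^2)}{(\sum_jw_{0j})^2}.
\]
On the event above, $W\ge c/(1+nm(Z_0))$. Since $\E W\le R$, we also have $W\le4R$ with probability at least $3/4$. Thus $1+nm(Z)\ge c/R$ with probability at least $1/2$. If $R$ is below a small constant, this implies $m(Z)\ge c/(nR)$ with probability at least $1/2$. The lemma follows from $S_p=\E\,m(Z)^{p-1}$.\qed

\subsection{Proof of Lemma~\ref{lem:tension}}

Identify the affine hull of $\Delta$ isometrically with $\R^r$. The law $\nu_v$ of $U$ given $Z\in v$ has density at most $M/m_v$. We use the theorem of \citet{brenier} in the following form: every compactly supported, absolutely continuous probability measure on $\R^r$ is pushed to the uniform law on the unit ball by the gradient of a convex $1$-Lipschitz function. Let $T=\nabla\psi$ be this map for $\sum_vq_v\nu_v$. It is defined Lebesgue-almost everywhere. If $q_v>0$, the image of $\nu_v$ under $T$ has density at most $C/q_v$.

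We use in turn $|T|\le1$, the symmetry of the kernel, and the monotonicity of $T$:
\begin{equation}\label{eq:sym}
F\ge\tfrac12\E\big[\phi(Z-Z')\langle T(U)-T(U'),U-U'\rangle\big]\ge e^{-d/2}\sum_vm_v^2\kappa_v.
\end{equation}
Here $\kappa_v=\iint B\,d\nu_v\,d\nu_v$, where $B(x,y)=\psi(x)-\psi(y)-\langle T(y),x-y\rangle\ge0$. It remains to show $\kappa_v\ge c(m_vq_v)^{1/r}$.

Draw $r+2$ independent points from a density bounded by $A$. Let $V$ be the largest value of $|\det(x_{i_1}-x_{i_0},\dots,x_{i_r}-x_{i_0})|$ over subsets of $r+1$ points. By Cramer's rule, the point omitted from a maximizing subset lies in $x_{i_0}+\sum_l[-1,1](x_{i_l}-x_{i_0})$, which has volume $2^rV$. A union bound over the omitted point gives $\mathbb P\{V\le t\}\le(r+2)2^rAt$.

Apply this to a sample $x_1,\dots,x_{r+2}$ from $\nu_v$ and to its image $T_i=T(x_i)$. With probability at least $1/2$, there are two index sets such that
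\[
\big|\det\big(\langle T_{i_l}-T_{i_0},\,x_{j_k}-x_{j_0}\rangle\big)_{l,k\le r}\big|\ge c\,m_vq_v,
\]
because this determinant is the product of two determinants of the preceding kind. On the other hand,
\[
\langle T_i-T_{i'},x_j-x_{j'}\rangle=B(x_{j'},x_i)-B(x_j,x_i)+B(x_j,x_{i'})-B(x_{j'},x_{i'}).
\]
So every entry is at most $2\Sigma$ in absolute value, where $\Sigma=\sum_{i,j}B(x_i,x_j)$. Hence $\Sigma\ge c(m_vq_v)^{1/r}$ with probability at least $1/2$. Since $\E\Sigma\le(r+2)^2\kappa_v$, we are done.\qed

\subsection{Proof of Lemma~\ref{lem:bv}}

Condition on $X$. Let $\hat D$ be the average of the $n$ weights, and let $\bar p=U+\beta\in\Delta$. The vector $\hat D(\phat-\bar p)$ is an average of centered i.i.d.\ terms, and its second moment is at most $2D/n$. Also $\E(\hat D-D)^2\le D/n$ and $|\phat-\bar p|^2\le2$. Writing $D(\phat-\bar p)=\hat D(\phat-\bar p)+(D-\hat D)(\phat-\bar p)$ gives $\E|\phat-\bar p|^2\le8/(nD)$, and the lemma follows.\qed

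\subsection{Proof of Theorem~\ref{thm:lower}}

We may assume that $R=R_n(\Pi)$ is small enough for Lemma~\ref{lem:crowd} to apply. In particular, $S_3\ge c/n^2$. On the cube $v$ we have $D\le(\bar\phi*m)_v$ for a fixed summable sequence $\bar\phi$ on $\Z^d$. The inequalities of H\"older and Young give $\E D^2\le CS_3$. Therefore $\E\hat D^2\le\E D^2+\E D/n\le CS_3$. Since $D\beta=\E[\hat D(\phat-U)\mid X]$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:FR}
R\ge cF^2/S_3.
\end{equation}

Suppose $r\le4$. Take $q_v=m_v^3/S_3$ in Lemma~\ref{lem:tension}. Jensen's inequality gives $S_{2+4/r}=\E\,m(Z)^{1+4/r}\ge S_3^{(r+4)/(2r)}$, so
\[
F\ge cS_{2+4/r}S_3^{-1/r}\ge cS_3^{(r+2)/(2r)}.
\]
By \eqref{eq:FR} and Lemma~\ref{lem:crowd}, $R\ge cS_3^{2/r}\ge c(nR)^{-4/r}$.

Suppose $r\ge4$. Put $p=(2r+1)/(r-1)\le3$ and take $q_v=m_v^p/S_p$. Then $F\ge cS_p^{1-1/r}$ and $S_3\le S_p^{3/p}$, so
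\[
R\ge cS_p^{\frac{(r-1)(r+2)}{r(2r+1)}}\ge c(nR)^{-\frac{(r+2)^2}{r(2r+1)}}.
\]
In both cases $R\ge c(nR)^{-\gamma/r}$, which gives $R\ge cn^{-\gamma/(\gamma+r)}$.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Our projection is a function of $U$. We first reduce the theorem to a construction in $\R^r$, and then develop the tools for that construction.

\subsection{Reduction to a Layout}\label{app:reduce}

A \emph{layout} is a finite set of nodes $v$ with positions $u_v\in\R^r$, spacings $h_v>0$ and weights $\chi_v\in(0,1]$. Its \emph{nominal masses} are $\mu_v=\chi_vh_v^r$, and its \emph{profile} is $\omega=\sum_v\chi_v\mathbf 1_{u_v+[0,h_v)^r}$.

Let $1/\delta$ be an integer. An offset $b\in\delta\Z^r\cap[0,1)^r$ selects the \emph{tile} $u_v+h_v(b+[0,\delta)^r)$ at each node. A \emph{$C_*$-filling} consists of one offset, disjoint Borel \emph{cells} $E_v$ inside the selected tiles, probability measures $\nu_v$ on $E_v$, and masses $m_v\in[\mu_v/C_*,C_*\mu_v]$. (From now on $v$ denotes a node.) The bias $\beta$ of a map $z:\bigcup_vE_v\to\R^d$ is defined as in Section~\ref{sec:setting}, with $\sum_vm_v\nu_v$ in place of the law of $U$. It is unchanged if all masses are multiplied by a common factor.

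\begin{lemma}\label{lem:layout}
There is $C_r$, depending only on $r$, with the following property. For all $\varepsilon\in(0,1)$ and $C_*\ge1$ there are $d,\delta,C$ such that, for all large $N$, some layout with at most $CN^{r+\varepsilon}$ nodes satisfies:
\begin{itemize}
\item[(i)] $\omega$ is supported in $[-H,H]^r$ with $1\le H\le N^\varepsilon$, it is at least $1/e$ on a translate of $[0,1)^r$, and $\sum_{t\in\Z^r}\omega(\cdot-t)\le C_r$;
\item[(ii)] every $C_*$-filling admits a measurable map $z$ into $\R^d$ with $\operatorname{diam}z(E_v)\le C$ for all $v$ and $\sum_v\mu_v\sup_{E_v}|\beta|^2\le CN^{-\gamma+\varepsilon}$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper} from Lemma~\ref{lem:layout}]
We may assume that $n$ is large. Let $N=n^{1/(\gamma+r)}$ and $\Delta_n=\{u\in\Delta:\min_iu_i\ge1/n\}$, so that $\mathbb P\{U\notin\Delta_n\}\le C/n$.

Put $q=1-1/(2K)$. For each $k$, use the coordinates $(u_i)_{i\ne k}$ and keep those boxes $B=\prod_{i\ne k}[q^{l_i+1},q^{l_i}]$, with integers $l_i\ge0$, that meet $\Delta_n\cap\{u_k\ge1/K\}$. These $O(\log^rn)$ boxes cover $\Delta_n$. Their concentric doubles have overlap bounded in terms of $K$. The doubles lie in $\Delta$, since $q>1/3$ and $(1+\frac1{4K})(1-\frac1K)\le q$.

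Let $T_B$ map $[-2H,2H]^r$ affinely onto $B$. Place a copy of the layout by each map $T_B(\cdot+t)$ with $t\in\Z^r$ and $\|t\|\le3H$. Each copy lies in the double of $B$. By (i), the sum $\Omega$ of all copied profiles is at least $1/e$ on $\Delta_n$ and is bounded in terms of $K$.

The tiles of all copies and offsets generate a finite partition of $\Delta$, and $\Omega$ is constant on each part. From each part, give every tile containing it the fraction $\chi_v/\max(1/e,\Omega)$ of its probability. These fractions sum to at most one, and to exactly one on parts that meet $\Delta_n$. The law of $U$ has no atoms, so the allocation can be realized by disjoint Borel sets. After pulling back and dividing masses by $\delta^r|\det T_B|$, each copy and offset gives a $C_*$-filling. Here $C_*$ depends only on $K$ and $M$, so it can be fixed before Lemma~\ref{lem:layout} is applied.

There are at most $CN^{r\varepsilon}\log^rn$ fillings. Embed each by (ii), send the unallocated set to one point, and translate these finitely many bounded images apart. On every cell, $D$ is at least a constant times the probability of that cell. As the separations grow, the bias on each filling therefore converges uniformly to its bias in isolation. Bias transforms by the linear part of $T_B$, whose norm and determinant are bounded. For large separations we obtain
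\[
\E|\beta|^2\le CN^{-\gamma+(r+1)\varepsilon}\log^rn+C/n,\qquad
\E[1/D]\le CN^{r+(r+1)\varepsilon}\log^rn.
\]
Now apply Lemma~\ref{lem:bv}, note that $N^{-\gamma}=N^r/n=n^{-\alpha_K}$, and rename $\varepsilon$.
\end{proof}

\subsection{Realizing Springs with a Gaussian Kernel}

The next lemma lets us prescribe the kernel on the edges of a graph while keeping it small between other cells.

\begin{lemma}\label{lem:embed}
Suppose the nodes of a graph have coordinates $y_v\in\R^{d_0}$, with at most $C_1$ nodes in any unit ball and $|y_v-y_w|\le C_1$ on edges. For each $\eta>0$ there are $d,\kappa,C_\eta$, depending only on $d_0,C_1,\eta$, with the following property. To each family $s$ of measurable functions $s_{vw}:E_v\to[-C_1,C_1]$, indexed by oriented edges, one can assign a map $z_s$ into $\R^d$ with $\operatorname{diam}z_s(E_v)\le C_\eta$. For $u\in E_v$ and $u'\in E_w$, the quantity $\Phi_s=\kappa^{-1}\phi(z_s(u)-z_s(u'))$ satisfies:
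\begin{itemize}
\item if $v\sim w$, then $\Phi_s=\exp(s_{vw}(u)+s_{wv}(u'))$;
\item if $v\ne w$ are not adjacent, then $\Phi_s$ and its Lipschitz constant in $s$ are at most $\eta e^{-|y_v-y_w|}$;
\item if $v=w$, then $\Phi_s$ and its Lipschitz constant in $s$ are at most $C_\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $L$ with $e^{1/2-2L}\le\eta$. For a radius $R_0$ to be fixed below, color the nodes greedily so that distinct nodes within distance $R_0+2C_1$ have different colors $\iota(v)$. This takes a bounded number of colors.

For $u\in E_v$, define a matrix $\zeta(u)$ indexed by pairs of colors. For each neighbor $w$ of $v$, set
\[
\zeta_{\iota(v)\iota(w)}=s_{vw}(u)+L+\tfrac14|y_v-y_w|^2,\qquad\zeta_{\iota(w)\iota(v)}=1.
\]
Choose $\zeta_{\iota(v)\iota(v)}\ge1$ so that the Frobenius norm equals a constant $B_0$, and set all other entries to zero. Degrees are bounded, so $B_0$ and the Lipschitz constant of $\zeta$ in $s$ can be taken independent of $R_0$. Put $z_s(u)=(y_v,\zeta(u))$ and $\kappa=e^{2L-B_0^2}$. With $t=|y_v-y_w|$,
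\[
\Phi_s=\exp\big(-t^2/2-2L+\langle\zeta(u),\zeta(u')\rangle\big).
\]
For different colors, only the entries $(\iota(v),\iota(w))$ and $(\iota(w),\iota(v))$ can contribute to the inner product. On an edge this gives the stated identity. For a non-edge with $t\le R_0$ both entries vanish, so $\Phi_s=e^{-2L-t^2/2}\le\eta e^{-t}$, independently of $s$. For every pair, $\Phi_s$ and its Lipschitz constant are at most $C'e^{-t^2/2}$, with $C'$ independent of $R_0$. This handles $v=w$, and it handles $t>R_0$ once $R_0$ is large.
\end{proof}

\subsection{Statics of a Block}

Fix a filling, and let $\nu=\sum_v\nu_v$. A \emph{load} is a bounded measurable vector field $f$ on the cells. Its \emph{resultant} about a point $o$ is the pair $(\int f\,d\nu,\int(u-o)\wedge f\,d\nu)$ of total force and moment. A load is \emph{balanced} if its resultant vanishes.

A symmetric function $c(u,u')$, called a \emph{stiffness}, generates the load
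\[
\cL c(u)=\int c(u,u')(u'-u)\,d\nu(u'),
\]
which is balanced by symmetry. If $c$ is a constant multiple of the function equal to $m_vm_w\phi(z(u)-z(u'))$ on $E_v\times E_w$, then
\begin{equation}\label{eq:biasload}
\beta(u)=\cL c(u)\Big/\int c(u,u')\,d\nu(u').
\end{equation}
A \emph{control} $\theta$ is a family of bounded measurable functions $\theta_{vw}:E_v\to\R$ indexed by oriented edges. We write $[\theta]$ for the signed stiffness equal to $\theta_{vw}(u)+\theta_{wv}(u')$ on edges and to zero elsewhere.

A \emph{block} of radius $P\ge4$ and spacing $h$ has nodes $a\in\{-P,\dots,P\}^r$ at positions $o+ha$. Distances between its nodes are measured by $\|a-a'\|$. Its \emph{short edges} join distinct nodes at distance at most $2$. Its \emph{rim} is $\{\|a\|\ge P-2\}$. Fix a basis $\sigma_1,\dots,\sigma_r$ of $\R^r$ consisting of vectors in $\{\pm1\}^r$, and put
\[
\|f\|_\circ=\max_{a,i}\sum_{a'\in a+\Z\sigma_i}\ \sup_{E_{a'}}|f|.
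\]
Each line $a+\Z\sigma_i$ meets each set $\{\|a'\|=\text{const}\}$ at most $2r$ times.

\begin{lemma}\label{lem:statics}
Consider a block of spacing one with $E_a\subset a+[0,\delta)^r$. If $\delta$ is small in terms of $r$, the following hold with linear choices of $\theta$, $g$ and $I_a$.
\begin{itemize}
\item[(a)] A balanced load $f$ supported within distance $\ell$ of a node equals $\cL[\theta]$, where $\theta$ is supported within distance $\ell+2$ of that node and $\|\theta\|\le C_r(1+\ell)^{r+1}\|f\|$.
\item[(b)] Every load can be written $f=\cL[\theta]+g$, with $g$ supported on the rim and $\|\theta\|+\|g\|\le C_r\|f\|_\circ$.
\item[(c)] For $\xi\in\R^r$ there is a load $I_a(\xi)$, supported within distance one of $a$, that has the resultant of the force $\xi$ applied at the point $a$ and satisfies $\|I_a(\xi)-\xi\mathbf 1_{E_a}\|\le C_r\delta|\xi|$.
\end{itemize}
\end{lemma}

\begin{proof}
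\emph{One clique.} Call a $3\times\dots\times3$ box of nodes a clique. Let $f$ be a balanced load on a clique with $\|f\|\le1$, and let $\bar f_a=\int f\,d\nu_a$. The point forces $\bar f_a$, applied at the lattice points, have sum zero and moment $O(\delta)$.

On a finite affinely spanning point set, the systems $(\sum_{a'}t_{aa'}(a'-a))_a$ with $t$ symmetric are exactly the balanced ones. This is the usual rigidity of a complete graph: their orthogonal complement consists of the fields with $\langle\xi_a-\xi_{a'},a-a'\rangle=0$ for all pairs, which are the infinitesimal rigid motions. Projecting $(\bar f_a)$ onto the balanced systems, we find a bounded symmetric $t$ with $\sum_{a'}t_{aa'}(a'-a)=\bar f_a+O(\delta)$.

Using $r$ fixed independent edges of the clique at $a$, write $f(u)-\bar f_a=\sum_{a'}g_{aa'}(u)(a'-a)$ on $E_a$. The coefficients are bounded and have $\nu_a$-mean zero. For $\theta_{aa'}=t_{aa'}/2+g_{aa'}$ we get
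\[
\cL[\theta](u)=\sum_{a'}(t_{aa'}+g_{aa'}(u))(a'-a)+O(\delta)=f(u)+O(\delta).
\]
The error is again a balanced load on the clique. A Neumann series thus gives a bounded linear right inverse of $\theta\mapsto\cL[\theta]$ on such loads.

\emph{Moving a load.} Let $\mathcal C(a)$ be the $2\times\dots\times2$ box of nodes with lowest corner $(\min(a_i,P-1))_i$. It contains $a$. Forces at its lattice points realize every resultant. For small $\delta$ the same is true of loads that are constant on its cells. So there is a load $G_a(\varrho)$ on $\mathcal C(a)$ with any given resultant $\varrho$, linear in $\varrho$ and bounded by $C_r$ times the size of $\varrho$ about $a$. Using $G_a$ to correct the $O(\delta|\xi|)$ moment of $\xi\mathbf 1_{E_a}$ about $a$ proves (c).

If $f\mathbf 1_{E_a}$ has resultant $\varrho$, then $f\mathbf 1_{E_a}-G_a(\varrho)$ is a balanced load on a clique. So is $G_a(\varrho)-G_{a'}(\varrho)$ whenever $\|a-a'\|\le1$. By telescoping, we can move a load along any simple path, modulo loads $\cL[\theta]$. Each edge is used boundedly often, so $\|\theta\|$ is at most $C_r$ times the sum of $\sup_{E_a}|f|$ and the largest size of $\varrho$ about a point of the path.

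For (a), move the load of each of the $O((1+\ell)^r)$ cells to the central node along a shortest path. Each resultant has size $O((1+\ell)\|f\|)$ along its path. The moved loads sum to zero by linearity of $G$.

For (b), write the resultant on $E_a$ as a sum of $r$ forces applied at $a$, parallel to $\sigma_1,\dots,\sigma_r$, and one pure moment. Move the $i$th force along $a+\Z\sigma_i$ until the path reaches $\|a'\|=P$, and move the pure moment with the first force. Each piece keeps size $O(\sup_{E_a}|f|)$ along its own line. Every edge and every rim node is near only boundedly many lines, which gives the bound by $\|f\|_\circ$.
\end{proof}

\subsection{Absorbing Errors Within a Block}\label{app:short}

Both layouts consist of blocks. We will check that their coordinates $y$ satisfy the hypotheses of Lemma~\ref{lem:embed}, and that within each block
\begin{equation}\label{eq:blockhyp}
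|y_a-y_{a'}|\ge c_0\|a-a'\|,\qquad \mu_a/\mu_{a'}\le e^{c_0\|a-a'\|/8}
\end{equation}
for a constant $c_0\in(0,1]$.

The dependence of constants matters below. A constant $C_r$ depends only on $r$. A constant $C$ may also depend on $C_*$ and on the fixed parameters of the layout, and $C_\eta$ may depend on these and on $\eta$. None depends on $\delta$ or $N$.

Let $\|\theta\|\le\vartheta\le1/2$. On short edges take $e^{s_{vw}}=(\mu_v/m_v)(1+\theta_{vw})$. The stiffness $m_vm_w\Phi_s$ on such an edge is then $\mu_v\mu_w(1+\theta_{vw}(u))(1+\theta_{wv}(u'))$. Any other component of $s$ will also be $2$-Lipschitz in $\theta$. For a block of spacing $h$, define
\[
\cA\theta=\cL[(\mu_v\mu_w\theta_{vw})],\qquad
I=h\sum_aI_a\Big(\sum_{a'\sim a}\mu_a\mu_{a'}(a'-a)\Big),
\]
where only short edges are used and $I_a$ is computed in the block's lattice coordinates.

We claim that the load which the block exerts on itself equals
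\begin{equation}\label{eq:self}
I+\cA(\theta+\Psi(\theta)),
\end{equation}
where
\begin{equation}\label{eq:psi}
\|\Psi(\theta)\|\le C_r\vartheta^2+C\eta+C_\eta\delta,\qquad
\operatorname{Lip}\Psi\le C_r\vartheta+C\eta+C_\eta\delta.
\end{equation}
Indeed, after subtracting $I+\cA\theta$, what remains is a sum of balanced loads of four kinds. We give their sizes in units of $\mu_a^2h$.
\begin{enumerate}
\item For each short edge, the load of the constant stiffness $\mu_a\mu_{a'}$ minus $h\mu_a\mu_{a'}(I_a(a'-a)+I_{a'}(a-a'))$. By Lemma~\ref{lem:statics}(c) it has size $C_r\delta$. It does not depend on $\theta$.
\item For each short edge, the load of $\mu_a\mu_{a'}\theta_{aa'}(u)\theta_{a'a}(u')$. It has size $C_r\vartheta^2$ and Lipschitz constant $C_r\vartheta$.
\item For each cell, its load on itself. Size and Lipschitz constant are at most $C_\eta\delta$.
\item For each non-adjacent pair at distance $\ell$, their load on each other. Size and Lipschitz constant are at most $C\eta\ell e^{-7c_0\ell/8}$.
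\end{enumerate}
Apply Lemma~\ref{lem:statics}(a) to each piece, divide the resulting control by $\mu_v\mu_w$ on each edge, and let $\Psi$ be the sum. A given edge is affected by boundedly many pieces of the first three kinds. It is affected by $O(\ell^{2r})$ pieces of the fourth kind at distance $\ell$, and for these the change of mass units costs a factor $O(e^{c_0\ell/4})$. Since $\sum_\ell\ell^{3r+2}e^{-5c_0\ell/8}<\infty$, this proves \eqref{eq:psi}.

Finally, one short edge already shows that the denominator of \eqref{eq:biasload} is at least $\mu_v^2/C_r$ on $E_v$.

\subsection{Proof of Lemma~\ref{lem:layout} for $K\le5$}

Use one block with $h=1/N$, $P=\lceil4N\log N\rceil$, $u_a=ha$, $\chi_a=e^{-h\|a\|}$ and $y_a=a$. For large $N$, the node count, condition (i), and \eqref{eq:blockhyp} with $c_0=1$ are immediate. Lemma~\ref{lem:embed} applies.

Choose $\vartheta$, then $\eta$, then $\delta$ small. By \eqref{eq:psi}, the map $-\Psi$ is a contraction of the ball $\|\theta\|\le\vartheta$ into itself. At its fixed point the total load is $I$.

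Off the rim, $\sum_{a'\sim a}(a'-a)=0$ and $\mu_{a'}=\mu_a(1+O(h))$. Hence \eqref{eq:biasload} gives $|\beta|\le Ch^2$ on cells with $\|a\|\le P-4$. The other cells have $|\beta|\le Ch$ and total nominal mass $O(N^{-4})$. Since $\sum_a\mu_a\le C$, condition (ii) holds with $\gamma=4$.\qed

\subsection{Proof of Lemma~\ref{lem:layout} for $K\ge6$}

\noindent\textbf{The layout}: We will choose constants $A,\Gamma\ge1$ depending only on $r$, and then an integer $Q$ with $Q^\varepsilon\ge4\Gamma$. Put $J=\lfloor\log_QN\rfloor$ and $\lambda=(4\Gamma Q^{r-1})^{1/(2r+1)}\le Q$. For $0\le j\le J$ set
\[
P_j=2J^2Q^j,\qquad h_j=\lambda^{J-j}/P_J,\qquad\chi_j=2^{j-J},\qquad\ell_j=2^{J-j}\ell_*.
\]
Let $o_1,\dots,o_K$ be the vertices of a regular simplex centered at zero, with $|o_k|=1$. Level $j$ consists of $K$ blocks of radius $P_j$, spacing $h_j$ and weight $\chi_j$, centered at the points $\ell_jo_k$. We write its nodes as $v=(j,k,a)$.

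Since $P_jh_j\le1$, all tiles of a block lie within sup-distance $2$ of its center. The barycentric coordinates of $\ell_jo_k$ with respect to $(\ell_{j-1}o_{k'})_{k'}$ are at least $1/(2K)$. Fix $\ell_*\ge1$ large in terms of $r$. Then every point of level $j$ has barycentric coordinates at least $1/(4K)$ with respect to any choice of one point from each block of level $j-1$.

There are $O(J^{2r}N^r)$ nodes. Condition (i) holds for large $N$, because $\ell_0=O(N^{\varepsilon/2})$, $\sum_j\chi_j\le2$, and a block of level $J$ covers a unit cube with weight one. With $\mu_j=\chi_jh_j^r$, the natural unit of force at level $j$ is $\tau_j=\mu_j^2h_j$. Our choice of $\lambda$ gives
\begin{equation}\label{eq:growth}
\tau_{j-1}=\Gamma Q^{r-1}\tau_j.
\end{equation}

\smallskip\noindent\textbf{Long edges}: Join each rim node $v=(j,k,a)$ with $j\ge1$ to the $K$ nodes $w=(j-1,k',\lfloor a/(2Q)\rfloor)$, $k'\in[K]$. Call $v$ the tail and $w$ the head. The lattice index of a head has sup-norm within one of $P_{j-1}/2$, and each head has at most $C_rQ^{r-1}$ tails.

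\smallskip\noindent\textbf{Coordinates}: Let $\varphi$ be piecewise linear on $[0,1]$ with $\varphi(0)=0$, $\varphi(1/2)=Q$ and $\varphi(1)=1$. For $x\in[-1,1]^r$ and $t=\|x\|$, put
\[
\Upsilon(x)=\big(x\,\varphi(t)/t,\ (1/2-t)_+\big)\in\R^{r+1},\qquad
\|(y',y'')\|_*=\|y'\|+2Q|y''|,
\]
with $\varphi(t)/t=2Q$ at $t=0$. Then $1\le\|\Upsilon\|_*\le Q$. The map $\Upsilon$ is Lipschitz. So is its inverse, because
\[
t=\frac12-y''+\frac{Q-\|\Upsilon\|_*}{2(Q-1)},\qquad x=y'\,t/\varphi(t),
\]
and $t/\varphi(t)$ is Lipschitz. For $v=(j,k,a)$, let $\mathbf e_v$ be the unit vector of $\R^{2K}$ indexed by $(j\bmod2,k)$, and define
\[
\varsigma_v=\operatorname{dist}(\|a\|,\{P_j/2,P_j\}),\qquad
y_v=\big(P_j\Upsilon(a/P_j),\ \varsigma_v\mathbf e_v\big).
\]
These coordinates have the following properties.
\begin{itemize}
\item[(G1)] Within a block, \eqref{eq:blockhyp} holds and short edges have bounded length.
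\item[(G2)] Long edges have bounded length. Indeed, $\Upsilon(x)=(x,0)$ and $\Upsilon(x/2)=(Qx,0)$ when $\|x\|=1$, so both ends lie at $(a,0,0)+O(1)$.
\item[(G3)] If $v,w$ lie in different blocks of equal or adjacent levels, then $\mathbf e_v\perp\mathbf e_w$, so $|y_v-y_w|\ge\varsigma_v$.
\item[(G4)] If the levels of $v,w$ differ by at least two, then $|y_v-y_w|\ge J^2/C$, by the bounds on $\|\Upsilon\|_*$.
\end{itemize}
By (G1) and (G4), every unit ball contains boundedly many nodes when $J$ is large. So Lemma~\ref{lem:embed} applies.

\smallskip\noindent\textbf{The embedding}: Put $t_j=h_j/\ell_j\le1$. On a cell $E_v$ of level $j$, let
\[
z=\big(z_s,\ \sqrt{\log(1/t_j)}\,\mathbf e_v\big),
\]
and use the stiffness $c=\kappa^{-1}m_vm_w\phi(z(u)-z(u'))$. The added coordinates leave the kernel unchanged within a block. They multiply it by $\sqrt{t_jt_{j'}}$ between different blocks with $|j-j'|\le1$, and by at most one otherwise.

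On short edges choose $s$ as in Appendix~\ref{app:short}. For a tail $v$ at level $j$ and $u\in E_v$, let $\pi_{vw}(u)\ge1/(4K)$ be the barycentric coordinates of $u$ with respect to the means $\bar u_w=\int u'\,d\nu_w(u')$ of its $K$ heads. Set $s_{wv}=0$, and choose $s_{vw}$ so that the stiffness of the long edge is
\begin{equation}\label{eq:long}
c(u,u')=\frac{A\tau_j}{\ell_j}\,\pi_{vw}(u)\,(1+\theta_{vw}(u)).
\end{equation}
Since $\tau_j/\ell_j=\mu_j^2t_j$ is comparable to $m_vm_w\sqrt{t_jt_{j-1}}$, we have $|s_{vw}|\le C$, as required.

\smallskip\noindent\textbf{Loads between blocks}: Since $\sum_w\pi_{vw}(u)(\bar u_w-u)=0$, the long edges exert on their tail the load
\[
\mathcal B\theta(u)=\frac{A\tau_j}{\ell_j}\sum_w\pi_{vw}(u)\theta_{vw}(u)(\bar u_w-u).
\]
Any vector $g$ has a unique expansion $g=\sum_wg_w\bar u_w$ with $\sum_wg_w=0$, and $|g_w|\le C_r|g|/\ell_j$. Taking $\theta_{vw}=\ell_jg_w/(A\tau_j\pi_{vw})$ defines a linear right inverse $\mathcal B^{-1}$ on rim loads of level $j\ge1$. Its norm is at most $C_r/(A\tau_j)$.

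Let $\mathcal X(\theta)$ be the rest of the load that other blocks exert on a given block of level $j$. It has three sources.
\begin{enumerate}
\item Long edges acting on their heads. By \eqref{eq:long} and \eqref{eq:growth}, a head receives at most $C_rAQ^{r-1}\tau_{j+1}=C_r(A/\Gamma)\tau_j$. Each line $a+\Z\sigma_i$ contains at most $C_r$ heads.
\item Non-edges from equal or adjacent levels. A cell $E_w$ exerts at most $C\eta\mu_j^2t_j\ell_je^{-|y_v-y_w|}$ on $E_v$. By (G3) and the bounded density of nodes, the sum over $w$ is at most $C\eta\tau_je^{-\varsigma_v/2}$. Along a line, each value of $\varsigma_v$ occurs at most $C_r$ times.
\item Levels at distance two or more. The number of nodes, all mass ratios and $\ell_0/h_j$ are at most $C^J$. By (G4), the total over all pairs is at most $C^Je^{-J^2/C}\tau_j$.
\end{enumerate}
The same estimates hold for Lipschitz constants in $\theta$. Thus both $\|\mathcal X(\theta)\|_\circ$ and the Lipschitz constant of $\mathcal X$ in this norm are at most $\xi\tau_j$, where
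\[
\xi=C_rA/\Gamma+C\eta+o(1)\qquad(J\to\infty).
\]
By Lemma~\ref{lem:statics}(b), $\mathcal X(\theta)=\cA\Psi'(\theta)+g(\theta)$ with $g$ supported on the rim. The sizes and Lipschitz constants of $\Psi'$ and $g/\tau_j$ are at most $C_r\xi$.

\smallskip\noindent\textbf{The fixed point}: Nominal masses are constant in each block, so $I$ is supported on the rim and $\|I\|\le C_r\tau_j$. By \eqref{eq:self}, the total load on a block of level $j\ge1$ is
\begin{equation}\label{eq:total}
\cA\big(\theta+\Psi(\theta)+\Psi'(\theta)\big)+\mathcal B\theta+I+g(\theta).
\end{equation}
Define a map $\mathcal T$ on the controls of all blocks at once. At levels $j\ge1$ it assigns $-\Psi(\theta)-\Psi'(\theta)$ to the short edges and $-\mathcal B^{-1}(I+g(\theta))$ to the tails of the long edges. At level $0$ it assigns zero. On the ball $\|\theta\|\le\vartheta$,
\begin{align*}
\|\mathcal T\theta\|&\le C_r(\vartheta^2+1/A+A/\Gamma)+C\eta+C_\eta\delta+o(1),\\
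\operatorname{Lip}\mathcal T&\le C_r(\vartheta+A/\Gamma)+C\eta+C_\eta\delta+o(1).
\end{align*}
Choose $\vartheta\le1/2$ with $C_r\vartheta\le1/8$, then $A$ with $C_r/A\le\vartheta/8$, then $\Gamma$ with $C_rA/\Gamma\le\vartheta/8$. These depend only on $r$, as promised. Now fix $Q$. Choose $\eta$ small, then $\delta$ small, and take $J$ large, so that the remaining terms sum to at most $\vartheta/8$. Then $\mathcal T$ is a contraction of the ball into itself. At its fixed point \eqref{eq:total} vanishes, so $\beta=0$ at every point of every level $j\ge1$.

\smallskip\noindent\textbf{The anchors}: At level $0$ the load is $I+\cA\Psi+\mathcal X=O(\tau_0)$. By \eqref{eq:biasload}, $|\beta|\le Ch_0$ there. Therefore
\[
\sum_v\mu_v\sup_{E_v}|\beta|^2\le CP_0^rh_0^{r+2}\le C(\lambda/Q)^{J(r+2)}
\le C(4\Gamma)^JQ^{-J\frac{(r+2)^2}{2r+1}}\le CN^{-\gamma+\varepsilon}.
\]
This is condition (ii).\qed

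\section{Proof of Proposition~\ref{prop:free}}\label{app:free}

We may assume that $n$ is large.

(a) Subdivide each box $B$ of Appendix~\ref{app:reduce} into a bounded number of congruent boxes $B'$. If the subdivision is fine enough in terms of $K$, each $B'$ has $K$ surrounding boxes inside the double of $B$ with two properties. Their volumes are comparable to $\operatorname{vol}B$. Every point of $B'$ has barycentric coordinates at least $1/(2K)$ with respect to any choice of one point from each of them.

By bounded overlap, we can choose subsets $E_{B',k}$ of the surrounding boxes that are all disjoint. We can also arrange that, for each $B'$, the $K$ sets have equal probability comparable to $\operatorname{vol}B$. Assign each $u\in\Delta_n$ to one $B'$ containing it, and let $\pi_k(u)$ be its barycentric coordinates with respect to the means of these sets.

Choose widely separated points $o_{B'}\in\R^K$. Let $\Pi=o_{B'}+e_k$ on $E_{B',k}$, and send all other calibration points far away. For a query $u$ assigned to $B'$, put $\widetilde\Pi=o_{B'}+(\log\pi_k(u))_k$. The weights on the sets $E_{B',k}$ are proportional to $\pi_k(u)$ and bounded below. So $D\ge c\operatorname{vol}B$, and the bias tends to zero as the separations grow. By Lemma~\ref{lem:bv}, each of the $O(\log^rn)$ boxes contributes $O(1/n)$ to the risk. So does the complement of $\Delta_n$.

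(b) The sets $E_{B',k}$ and the query regions generate a finite partition. Split each part into tiers $i=1,\dots,i_*+1$, where $i_*=\lceil\log_2n\rceil$, giving tier $i\le i_*$ the fraction $2^{-i}$ of its probability. Define weights $\psi(x,x')$ as follows. A query of tier $i<i_*$ assigned to $B'$ gives weight $\pi_k(u)$ to the part of $E_{B',k}$ in tier $i+1$, with $\pi_k$ recomputed for the means of these parts. All other weights are zero.

These queries have zero bias and $D\ge c2^{-i}\operatorname{vol}B$. By Lemma~\ref{lem:bv}, each box and tier contributes $O(1/n)$. The other queries have total probability $O(1/n)$. So the risk is $O(\log^{r+1}n/n)$, whatever is predicted when all sample weights vanish.

Write $i(x)$ for the tier of $x$. The function
\[
\psi_t(x,x')=t^{\,i(x)+i(x')}\big(\psi(x,x')+\psi(x',x)\big)+1/t
\]
is positive and symmetric. As $t\to\infty$, its prediction converges to that of $\psi$ whenever the latter has a nonzero denominator. It therefore satisfies the same risk bound for some $t$.

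The function $\psi_t$ depends on each argument through finitely many indicators and the bounded functions $\pi_k$. Hence $\log\psi_t$ can be approximated uniformly by a symmetric matrix indexed by the parts of a finite partition. Refine the partition so that every part has probability at most $n^{-2}$. Replacing the diagonal of the matrix by a large constant makes it the Gram matrix of vectors of equal length. Let $\Pi$ send each part to its vector. Between different parts, the Gaussian kernel is then a constant multiple of the approximation to $\psi_t$. The test point shares a part with some calibration point with probability at most $1/n$, so the risk bound persists.\qed

\end{document}
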